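# Exact Bias and Sharp Transfer Rates of Target-Averaged Full-Gradient Successor Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full-gradient successor feature learning (FG-SFRQL) averages its target over $N$ next states, so that its objective differs from the Bellman error by a term of order $1/N$. We ask what this term does to the learned features and to transfer. The answer depends on the exploration rate. Let $\gamma$ be the discount factor, and let the $\epsilon$-greedy behavior take the greedy action with probability $p$ and each other action with probability $p'$. For $p>\gamma$, the learned table is the expected signed feature count of a walk that moves both forward and backward in time. Its worst-case normalized error over all finite environments is exactly
$$\frac{\gamma}{N(p-\gamma)}+\frac{\gamma^2}{Np(1-\gamma)+\gamma^2}.$$
For $p\le\gamma$, the worst-case error is infinite for every $N$. For $p\le\gamma^2$, Generalized Policy Improvement (GPI) can lower the average return by a constant, however large $N$ is. Clipping the table makes this loss vanish, but only at the sharp rate $N^{-1/\omega}$ when $\omega=\log_\gamma p'-\log_p p'$ exceeds one. At the hyperparameters published for the continuous-control benchmarks of FG-SFRQL, this rate is about $N^{-0.02}$.

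## I. Introduction

Successor Features (SFs) record the discounted future feature counts of a policy. They allow an agent to evaluate that policy under a new reward and improve on it by GPI [2], [3]. The improvement guarantee requires accurate SFs on the states that the new policy visits, which may have been rare in training.

Shrirao, Priyadarshi and Diddigi [1] learn SFs by descending the full gradient of a squared Bellman residual whose target is averaged over $N$ next states. They show that the objective is $E^{\mathrm{BE}}+V/N$, where $E^{\mathrm{BE}}$ is the Bellman error and $V$ is the target variance. Under their assumptions, tie-free limits of the algorithm are stationary points of this objective. This leaves open how large $N$ must be for such a limit to support transfer.

In one fixed finite environment, the error of the minimizer is $O(1/N)$ by a perturbation argument, but the constant depends on the environment. We ask whether $N$ can be chosen from the discount factor and the exploration rule alone. The obstacle is that the learner can lower $V$ by distorting the SFs of a successor state, and then pass the resulting Bellman error down the trajectory. At each step this error grows by a factor $1/\gamma$, while its weight in the data can shrink by a factor $p$.

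We prove the following.

1. We represent the learned SFs by a two-way random walk and derive their exact worst-case error for all $N$, $\gamma$ and $\epsilon$. The error is finite if and only if $p>\gamma$.
2. We determine the exponent of the worst-case transfer loss in $N$, with and without clipping. For $p<\gamma^2$, the upper bound extends to every realizable function class with values in the clipping range.
3. We show that our examples are almost-sure, tie-free limits of the algorithm of [1], along runs that solve the training task exactly at every iteration.

## II. Related Work

### A. The Double-Sampling Bias

Residual gradients can converge to the wrong values in stochastic environments, as shown by Werbos [5] and Baird [6]; see also [7, Sec. 11.5]. The excess loss is a variance penalty [8], [9], and it has also been studied in continuous time [10]. Full-Gradient DQN [4] assumes that the error of its replay average vanishes. The closest result is [1, Prop. 1], which quantifies the bias of the objective for finite $N$. We study the bias of its minimizer. We are not aware of an earlier exact worst-case value or exploration threshold, even for $N=1$.

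### B. Bellman Residuals and Value Error

Maillard et al. [11] and Lee and Yang [12] analyze the unbiased residual. Wang and Ueda [13] study how the gradient through the successor slows learning in deterministic tables. Fujimoto et al. [14] show that Bellman error can be a poor proxy for value error, particularly with incomplete data. Here the data have full support and are unlimited, so unbiased residual minimization would return the exact SFs.

### C. Proof Techniques

Our changes of measure are of the kind used in error propagation [15], [16]. The weight in Lemma 3 is, up to its first term, the follow-on weight of emphatic TD [17]. For $N=1$ the loss is a sum of squares over edges, and our walk is a discounted form of the classical link between Dirichlet energies and random walks [18]. For $N\ge2$ the Hessian can have positive off-diagonal entries, so that link does not apply directly. We recover it by letting the walk remember its last direction.

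## III. Background

### A. Successor Feature Representations

An environment has a finite set $\mathcal S$ of nonterminal states, a terminal state $\partial$, a finite action set $\mathcal A$, a kernel $P$, and features $\phi(s,a,s')$ in a finite set $\Phi$. Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. As in [1], a state-action pair $x=(s,a)$ is called a *pivot*. The SFs of a deterministic policy $\pi$ are
$$\xi^\pi(x,\varphi)=\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(\phi_t=\varphi\mid x_0=x).$$
For a table $\xi$ and a reward $r:\Phi\to\mathbb R$, write $\langle\xi,r\rangle(x)=\sum_\varphi\xi(x,\varphi)r(\varphi)$. Then $Q^\pi=\langle\xi^\pi,r\rangle$ and $V^\pi(s)=Q^\pi(s,\pi(s))$. All value functions vanish at $\partial$.

### B. Generalized Policy Improvement

Given tables $\xi_j$ for policies $\pi_j$ and a new reward $r$, GPI returns a policy $\pi'$ that is greedy for $\max_j\langle\xi_j,r\rangle$. Exact tables give $V^{\pi'}\ge\max_jV^{\pi_j}$ [2]. We measure the failure of this inequality. We state the results for one stored policy and treat libraries in Section VIII.

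## IV. Algorithmic Setup and Notation

We consider tabular FG-SFRQL trained on one task. Near a tie-free table, the target actions form a fixed policy $\pi$. Draw a pivot $X\sim\mu$, a next state $s'\sim P(\cdot\mid X)$ and its feature $\phi$. Put $X'=(s',\pi(s'))$, with $X'=\partial$ on termination. With $N$ conditionally independent copies $(\phi_i,X_i')$ given $X$, the objective of [1] is
$$E^{(N)}(\xi)=\mathbb E\sum_{\varphi}\Big(\frac1N\sum_{i=1}^N\big[\mathbb I\{\phi_i=\varphi\}+\gamma\xi(X_i',\varphi)\big]-\xi(X,\varphi)\Big)^2 .$$

The *free table* $\xi_N$ minimizes $E^{(N)}$. It is the only possible tie-free stationary point with greedy policy $\pi$. The *clipped table* $\xi_N^\square$ minimizes $E^{(N)}$ over tables with entries in $[0,H]$, a range that contains the true SFs.

## V. Averaged Loss and Its Stationary Point

For a reward $r$ and a function $q$ on pivots, define
$$\delta=r(\phi)+\gamma q(X')-q(X),\qquad f(x)=\mathbb E[r(\phi)+\gamma q(X')\mid X=x],$$
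$$u=f-q,\qquad w=u(X)+\frac{\delta-u(X)}N,\qquad J_r(q)=\mathbb E\,u(X)^2+\frac1N\mathbb E\big(\delta-u(X)\big)^2 .$$
Thus $u$ is the Bellman residual. For a function $h$ of the triple $(X,\phi,X')$, define the backward operator and the inflow ratio by
$$(\mathsf Bh)(x)=\frac{\mathbb E[h\,\mathbb I\{X'=x\}]}{\mu(x)},\qquad c=\mathsf B1 .$$
If $h$ is a function on pivots, $\mathsf Bh$ means $\mathsf B[h(X)]$, and $(\mathsf Ph)(x)=\mathbb E[h(X')\mid X=x]$.

**Proposition 1 (Stationarity).** *Let $\mu>0$. Then $E^{(N)}(\xi)=\sum_\varphi J_{\mathbb I_\varphi}(\xi(\cdot,\varphi))$, each $J_r$ is a strictly convex quadratic, and*
$$\frac{\partial J_r}{\partial q(x)}=2\mu(x)\,(\gamma\mathsf Bw-u)(x).\tag{1}$$
*For every $r$, the function $q=\langle\xi_N,r\rangle$ is the unique solution of*
$$u=\gamma\mathsf Bw.\tag{2}$$

The proofs of the propositions and lemmas are in the appendices. Comparison with $\xi^\pi$ shows that both learned tables have Bellman error at most $H^2/N$ in every environment. The failures below therefore occur with a uniformly small Bellman error.

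## VI. Assumptions

Fix $\epsilon\in(0,1]$, $|\mathcal A|\ge2$ and $|\Phi|\ge5$, and put
$$p=1-\epsilon+\epsilon/|\mathcal A|,\qquad p'=\epsilon/|\mathcal A|.$$

**Assumption 1 ($\epsilon$-greedy data).** *There is a positive probability distribution $d$ on $\mathcal S$ such that $\mu(s,\pi(s))=p\,d(s)$, $\mu(s,a)=p'd(s)$ for $a\ne\pi(s)$, and*
$$\sum_x\mu(x)P(s\mid x)\le d(s)\qquad(s\in\mathcal S).$$

The inequality holds when $d$ is a stationary law of the $\epsilon$-greedy policy around $\pi$, or the normalized visit count of its complete episodes. It implies $c\le1/p$. An *instance* is an environment together with $\pi$ and $d$ satisfying Assumption 1. The number of states is unrestricted. In all our examples, $d$ comes from complete episodes.

The *worst-case feature error* is
$$\mathcal E_N=\sup_{\text{instances}}\ \max_x\ \frac1{2H}\sum_\varphi|\xi_N(x,\varphi)-\xi^\pi(x,\varphi)|.$$
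On this scale, any two true SF vectors are at distance at most one.

The *transfer loss* of a table under a reward $r$ is
$$\mathbb E_{s\sim d}\big(V^\pi(s)-V^{\pi'}(s)\big)_+,$$
where $\pi'$ is its GPI policy. Let $\mathcal L_N$ and $\mathcal L_N^\square$ be the suprema of this loss for the free and clipped tables, over instances, rewards with $\|r\|_\infty\le1$, and tie-breaking rules. Constants in $\lesssim$ and $\Theta$ depend only on $\gamma,\epsilon,|\mathcal A|,|\Phi|$, unless stated otherwise.

## VII. Two-Way Walk

Let $q$ solve (2), and define
$$g=q-(N-1)u,\qquad b(x)=\mathbb E\Big[\frac{g(X)-r(\phi)}{\gamma}\,\Big|\,X'=x\Big],\qquad\kappa=\frac{\gamma^2c}{N+\gamma^2c},$$
with $b(x)=0$ if $c(x)=0$. Since $Nw=r(\phi)+\gamma q(X')-g(X)$, equation (2) reads $N(f-q)=\gamma^2c\,(q-b)$. Also $g=f+N(q-f)$. Hence
$$q=(1-\kappa)f+\kappa b,\qquad g=(1-N\kappa)f+N\kappa b.\tag{3}$$
Here $f$ applies the Bellman equation, while $b$ solves it for the successor. We have $\kappa\le\bar\kappa:=\gamma^2/(Np+\gamma^2)$.

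Suppose $p>\gamma$, so that $N\kappa<1$. Consider a walk on pivots with an integer clock $\tau$, initially zero. At $x$, it steps backward with probability $N\kappa(x)$ if its previous step was backward, and with probability $\kappa(x)$ otherwise. If it does not step backward, it steps forward.

- A **forward** step draws $(X,\phi,X')$ given $X=x$, credits $\gamma^\tau$ to the feature $\phi$, increases $\tau$ by one and moves to $X'$. The walk stops at $\partial$.
- A **backward** step draws the triple given $X'=x$, decreases $\tau$ by one, debits $\gamma^\tau$ from $\phi$ and moves to $X$.

**Proposition 2 (What is learned).** *If $p>\gamma$, then $\xi_N(x,\varphi)$ is the expected net credit of $\varphi$ for the walk started at $x$, and this expectation converges absolutely. Moreover, if $\|r\|_\infty\le1$, then $\|b\|_\infty\le\bar b$, where*
$$\nu=\frac{\gamma}{N(p-\gamma)},\qquad \bar b=H(1+2\nu)+\frac{2Np\nu}{\gamma^2}.$$

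Averaging makes backward runs rare, but it does not shorten them. For large $N$, a run continues with probability about $\gamma^2c$, and each step multiplies the debit by $1/\gamma$. The resulting ratio $\gamma c$ can be as large as $\gamma/p$.

## VIII. Main Results

**Theorem 1 (Exact worst-case bias).** *For every $N\ge1$,*
$$\mathcal E_N=\begin{cases}\dfrac{\gamma}{N(p-\gamma)}+\dfrac{\gamma^2}{Np(1-\gamma)+\gamma^2},&p>\gamma,\\[2ex]+\infty,&p\le\gamma.\end{cases}$$

Define $\sigma\le\sigma'$ by $p=\gamma^\sigma$ and $p'=\gamma^{\sigma'}$, and put
$$\omega=\sigma'(1-1/\sigma),\qquad\zeta=1/\max\{1,\omega\}.$$

**Theorem 2 (Sharp transfer rates).** *As $N\to\infty$, the following hold.*

1. *If $\omega\ne1$, then $\mathcal L_N^\square=\Theta(N^{-\zeta})$. If $\omega=1$, then $1/N\lesssim\mathcal L_N^\square\lesssim(\log N)/N$.*
2. *If $p>\gamma^2$, then $\mathcal L_N=N^{-\zeta+o(1)}$. If $p\le\gamma^2$, then $\mathcal L_N\ge\gamma(1-p)/16$ for every $N$.*
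3. *If $p<\gamma^2$, every table $\xi$ with entries in $[0,H]$ and $E^{(N)}(\xi)\le E^{(N)}(\xi^\pi)$ has transfer loss $\lesssim N^{-\zeta}$ for all $\|r\|_\infty\le1$.*

Informally, the $1/N$ rate of the objective carries over to clipped transfer when $1/\sigma+1/\sigma'>1$, and fails when this sum is below one. Part 3 covers global minimizers over any class with outputs in $[0,H]$ that contains $\xi^\pi$, including classes of neural networks. By part 1, its exponent cannot be improved. We leave open whether the logarithm at $\omega=1$ is needed.

The proofs use four lemmas. Let $m_t^\pi$ and $m_t^{\pi'}$ be the sub-probability laws of the pivot at time $t$ under $\pi$ and $\pi'$, started from $s_0\sim d$. We write $m(h)=\sum_xm(x)h(x)$.

**Lemma 1 (Slippery corridor).** *If $p\le\gamma$, then $\mathcal E_N=\infty$. If $p>\gamma$, then*
$$2H\mathcal E_N\ge\frac{\bar\kappa(\bar b+H)}{1-\gamma+\gamma\bar\kappa}.$$

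**Lemma 2 (Error propagation).** *Under any policy started from $d$, the law of $s_t$ on $\mathcal S$ is at most $p'^{-t}d$, and $m_t\le p'^{-t-1}\mu$. If $\|r\|_\infty\le1$, $q=\langle\xi,r\rangle$ and $e=q-Q^\pi$, the transfer loss of $\xi$ is at most each of*
$$\text{(a)}\ \ \sum_{t\ge0}\gamma^t(m_t^\pi+m_t^{\pi'})(|u|),\qquad\text{(b)}\ \ 2\sum_{t\ge0}\gamma^t\min\Big\{H,\ \mathbb E_{\pi'}\max_a|e(s_t,a)|\Big\}.$$

**Lemma 3 (Clipped residual).** *For $r=\mathbb I_\varphi$ and $q=\xi_N^\square(\cdot,\varphi)$, pointwise,*
$$|u|\le H\min\Big\{1,\ \frac1N\sum_{k\ge1}\gamma^k\mathsf B^k1\Big\}.$$

**Lemma 4 (False shortcut).** *Let the integers $1\le J\le T$ and $K\ge1$ satisfy $p'^K\le p^J$. There are an instance with $T+K+1$ states, a reward with $\|r\|_\infty\le1$, and numbers $d_t\in[p^t/2,2p^t]$ for $1\le t\le T$, with the following property. Put*
$$S=\sum_{t=1}^T\frac{\gamma^{2t}}{d_t},\qquad v_t=\frac{\gamma^t}{d_t(4N+S)},\qquad q_t=\sum_{k=t}^T\gamma^{k-t}v_k .$$
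*Then $\xi_N$ has transfer loss at least $\frac{1-p}8\gamma^K\min\{1,q_J\}$. If all $v_t\le1$, so does $\xi_N^\square$.*

### Proof of Theorem 1

By Lemma 1, it remains to prove the matching upper bound for $p>\gamma$ and to evaluate it. Let $\|r\|_\infty\le1$, $q=\langle\xi_N,r\rangle$ and $e=q-Q^\pi$. Then
$$\|Q^\pi\|_\infty\le H,\qquad\|f-Q^\pi\|_\infty\le\gamma\|e\|_\infty.\tag{4}$$
At a pivot maximizing $|e|$, equation (3) and Proposition 2 give
$$\|e\|_\infty\le(1-\kappa)\gamma\|e\|_\infty+\kappa(\bar b+H).$$
The function $\kappa/(1-\gamma+\gamma\kappa)$ is increasing in $\kappa$. Therefore $\|e\|_\infty\le\chi(\bar b+H)$, where
$$\chi=\frac{\bar\kappa}{1-\gamma+\gamma\bar\kappa}=\frac{\gamma^2}{Np(1-\gamma)+\gamma^2}.$$
The maximum of $|e(x)|$ over such $r$ is the $\ell^1$ error at $x$, so this matches Lemma 1. Finally, $\bar b+H=2H(1+\nu/\chi)$, which gives $\mathcal E_N=\nu+\chi$. ∎

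### Proof of Theorem 2

Splitting the sum where the two terms of the minimum meet gives, for $\theta>0$,
$$\sum_{t\ge0}\gamma^t\min\{1,\varepsilon\gamma^{-\theta t}\}\lesssim\begin{cases}\varepsilon,&\theta<1,\\ \varepsilon\log(1/\varepsilon),&\theta=1,\ \varepsilon\le1/2,\\ \varepsilon^{1/\theta},&\theta>1,\end{cases}\tag{5}$$
with constants that may depend on $\theta$.

**Upper bound for the clipped table.** We have $\mathsf B^k1\le p^{-k}$ and $\mu(\mathsf B^k1)\le1$. By Lemma 2, for either policy,
$$\sum_{k\ge1}\gamma^km_t(\mathsf B^k1)\le\sum_{k\ge1}\gamma^k\min\{\gamma^{-\sigma k},\gamma^{-\sigma'(t+1)}\}.$$
Split this sum at $k=\sigma'(t+1)/\sigma$. It is $\lesssim\gamma^{-\omega t}$ if $\sigma>1$, and $\lesssim t+1$ if $\sigma\le1$.

The absolute residual for a reward bounded by one is at most the sum of the absolute residuals of the features. For $\sigma>1$, Lemmas 2(a) and 3 thus bound the loss by a constant times $\sum_t\gamma^t\min\{1,\gamma^{-\omega t}/N\}$, and (5) applies. For $\sigma\le1$, they bound it by a constant times $\sum_t\gamma^t(t+1)/N\lesssim1/N$.

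**Upper bound for the free table.** Let $p>\gamma^2$, that is, $\sigma<2$. Choose $\beta\in[2,\infty)$ with $1/\beta>1-1/\sigma$. Then $\gamma p^{-1/\beta}<1$ and $\gamma p^{-(1-1/\beta)}<1$. Norms $\|\cdot\|_\beta$ refer to $\mu$ or to the law of the triple, and constants in this paragraph may depend on $\beta$. Jensen's inequality and $c\le1/p$ give
$$\|\mathsf Ph\|_\beta\le\|h(X')\|_\beta\le p^{-1/\beta}\|h\|_\beta,\qquad\|\mathsf Bh\|_\beta\le p^{-(1-1/\beta)}\|h\|_\beta.\tag{6}$$
We have $e=\gamma\mathsf Pe-u$, and (2) says $u=\gamma\mathsf Bu+\frac\gamma N\mathsf B(\delta-u(X))$. Hence
$$\|e\|_\beta\lesssim\|u\|_\beta\lesssim\frac{\|\delta-u(X)\|_\beta}{N}\le\frac2N\|r(\phi)+\gamma q(X')\|_\beta\lesssim\frac{1+\|e\|_\beta}N.$$
These norms are finite, so $\|e\|_\beta\lesssim1/N$ for all $N$ above a threshold that does not depend on the instance. By Lemma 2 and Jensen's inequality,
$$\mathbb E_{\pi'}\max_a|e(s_t,a)|\le p'^{-(t+1)/\beta}\|e\|_\beta.$$
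Apply Lemma 2(b) and (5) with $\theta=\sigma'/\beta$. Letting $1/\beta$ decrease to $\max\{0,1-1/\sigma\}$ gives $\mathcal L_N\le N^{-\zeta+o(1)}$.

**Upper bound for bounded classes.** Let $\sigma>2$, so that $\sigma'>2$ and $\omega>1$. Write $u_\varphi$ and $e_\varphi$ for the residual and the error of feature $\varphi$, and put $U^2=\sum_\varphi\|u_\varphi\|_2^2$. Variables $Y,Y'\in[0,H]$ satisfy
$$|\mathrm{Var}\,Y-\mathrm{Var}\,Y'|=|\mathrm{Cov}(Y-Y',Y+Y')|\le2H\,\mathbb E|Y-Y'|.$$
Apply this, given $X$, to the targets of $\xi$ and $\xi^\pi$. The hypothesis $E^{(N)}(\xi)\le E^{(N)}(\xi^\pi)$ then yields
$$U^2\le\frac{2H}{Np}\sum_\varphi\|e_\varphi\|_1.$$
Next, $e_\varphi=-\sum_t\gamma^t\mathsf P^tu_\varphi$, and (6) gives $\|\mathsf P^tu_\varphi\|_1\le\min\{H,p^{-t/2}U\}$. By (5), $\|e_\varphi\|_1\lesssim U^{2/\sigma}$. Thus $U^2\lesssim N^{-\sigma/(\sigma-1)}$. Finally, $m_t(|u_\varphi|)\le\min\{H,p'^{-(t+1)/2}U\}$. Lemma 2(a) and (5) show that the loss is $\lesssim U^{2/\sigma'}\lesssim N^{-1/\omega}$.

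**Polynomial lower bounds.** In Lemma 4, take $J=T$ and suppose that $(\gamma/p)^t\le N$ for $1\le t\le T$. Then $v_t\le1$ and $S\le2HN$. The lemma therefore applies to both tables, and
$$q_T=v_T\ge\frac{(\gamma/p)^T}{(8+4H)N}.$$
For large $N$, the choice $T=K=1$ gives loss $\gtrsim1/N$.

If $\omega>1$, then $\gamma/p>1$, and we instead take
$$T=\Big\lfloor\frac{\log N}{\log(\gamma/p)}\Big\rfloor,\qquad K=\lceil T\sigma/\sigma'\rceil.$$
Then $p'^K\le p^T$ and $q_T\gtrsim1$. Also $\gamma^T\ge N^{-1/(\sigma-1)}$, so $\gamma^K\ge\gamma N^{-1/\omega}$. The loss is $\gtrsim N^{-1/\omega}$.

**Constant lower bound.** Let $p\le\gamma^2$, and take $J=K=1$. Each term of $S$ is at least $\frac12(\gamma^2/p)^t\ge\frac12$, so we can choose $T$ with $S\ge4N$. Then $\gamma q_1=S/(4N+S)\ge1/2$, and Lemma 4 gives loss at least $\gamma(1-p)/16$. ∎

For $p<\gamma^2$, the last example needs only $O(\log N)$ states. Avoiding a constant loss with the free table thus requires, in the worst case, a batch size exponential in the number of states.

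**The algorithm reaches these tables.** The lower bounds do not depend on freezing the target policy by hand.

**Proposition 3.** *Each instance in Lemmas 1 and 4 has a training reward with the following property. Run Algorithm 3 of [1] on this single task, with known reward, batch size $N$ and independent pivots from $\mu$. Start at $\xi^\pi$, and use positive steps with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Then the training values equal $Q^*$ at every iteration, no target ties occur, and the iterates converge almost surely to $\xi_N$. If every update is clipped to $[0,H]$, the same holds with limit $\xi_N^\square$.*

**Greedy equilibria and ties.** For each deterministic $\pi$, fix a pivot law satisfying Assumption 1, and let $E_\pi^{(N)}$ be the resulting objective. Given a training reward with $\|r\|_\infty\le1$, call $\xi$ an *equilibrium* if $\sum_\pi\lambda_\pi\nabla E_\pi^{(N)}(\xi)=0$ for some probability vector $\lambda$ on the policies greedy for $q=\langle\xi,r\rangle$. This includes the tied stationary points of the convexified dynamics.

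**Proposition 4.** *If $p>\gamma$, every equilibrium satisfies $\|q-Q^*\|_\infty\le2H\mathcal E_N$.*

**Libraries.** Suppose $m$ tables are trained separately, with state laws $d_j$, and the loss is measured under a law $\rho\le Cd_j$ for all $j$. The proof of Lemma 2(a) applies to $\max_{j,a}\langle\xi_j,r\rangle(s,a)$, with $\sum_j|u_j|$ in place of $|u|$ and $m_t\le Cp'^{-t-1}\mu_j$. The upper bounds in parts 1 and 3 of Theorem 2 then hold against $\max_jV^{\pi_j}$, with an extra factor $mC$. We do not analyze the further updates that [1] applies to a GPI-selected prior policy.

## IX. Numerical Values

The Reacher and PointMaze experiments of [1] use $\gamma=0.95$ and nine actions, with $\epsilon=0.55$ and $\epsilon=0.60$, respectively. The thresholds $p=\gamma$ and $p=\gamma^2$ then lie at $\epsilon\approx0.056$ and $\epsilon\approx0.110$. The table evaluates our formulas, with rounded constants and exponents.

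| $\epsilon$ | Feature error $\mathcal E_N$ | Free transfer loss | Clipped transfer loss |
|---|---|---|---|
| 0.01 | $\sim41/N$ | $N^{-1+o(1)}$ | $\Theta(N^{-1})$ |
| 0.05 | $\sim190/N$ | $N^{-1+o(1)}$ | $\Theta(N^{-1})$ |
| 0.10 | $\infty$ | $N^{-0.025+o(1)}$ | $\Theta(N^{-0.025})$ |
| 0.55 or 0.60 | $\infty$ | $\Theta(1)$ | $\Theta(N^{-0.020})$ |

These are worst cases over environments, and they do not contradict the measured gains in [1]. They do bear on how the $N$ samples should be used. The averaged gradient is a mean of $N^2$ products of a TD error and a TD-error gradient. For $N\ge2$, averaging only the products from distinct samples gives Baird's unbiased double-sampling estimator [6]. All the bias identified here comes from the $N$ diagonal products.

## Appendix A: Proofs of the General Bounds

**Proof of Proposition 1.** Given $X$, the mean of $N$ independent copies of $\delta$ has mean $u(X)$ and variance $\mathrm{Var}(\delta\mid X)/N$. This gives the decomposition, as in [1]. The map $q\mapsto u$ is affine with invertible linear part $\gamma\mathsf P-I$, so $J_r$ is strictly convex.

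Writing $J_r=(1-1/N)\mathbb E\,u(X)^2+\mathbb E\,\delta^2/N$ gives
$$\frac{\partial J_r}{\partial q(x)}=2\,\mathbb E\big[w\,(\gamma\mathbb I\{X'=x\}-\mathbb I\{X=x\})\big].\tag{7}$$
Since $\mathbb E[w\mid X]=u(X)$, this is (1). The gradient is jointly linear in $(r,q)$, so it vanishes at $\langle\xi_N,r\rangle$. ∎

**Proof of Proposition 2.** By linearity, assume $\|r\|_\infty\le1$. With $Z=(q,g)$, system (3) reads $Z=MZ+h_r$, where $M$ is a nonnegative matrix and $h_r$ collects the reward terms. We have $|h_r|\le h$, where
$$h=\big(1-\kappa+\kappa/\gamma,\ \ 1-N\kappa+N\kappa/\gamma\big)\ge1.$$

*Step 1: a constant supersolution.* Put
$$\bar q=H(1+2\nu),\qquad\bar g=\bar q+2(N-1)\nu,\qquad\bar f=1+\gamma\bar q=\bar q-2\nu.$$
The identity $1+N\nu=Np\nu/\gamma$ gives $(1+\bar g)/\gamma=\bar b$. Also $\bar b-\bar f=2\nu/\bar\kappa$. Since $\kappa\le\bar\kappa$,
$$(1-\kappa)\bar f+\kappa\bar b\le\bar f+2\nu=\bar q,\qquad(1-N\kappa)\bar f+N\kappa\bar b\le\bar f+2N\nu=\bar g.$$
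Thus the constant vector $\bar Z=(\bar q,\bar g)$ satisfies $M\bar Z+h\le\bar Z$.

*Step 2: expansion.* Iterating gives $\sum_nM^nh\le\bar Z$. As $h\ge1$, it follows that $M^n\to0$. Hence $Z=\sum_nM^nh_r$ and $|Z|\le\bar Z$. In particular, $|b|\le(1+\bar g)/\gamma=\bar b$.

By the Markov property, the first component of $M^nh_r$ is the expected signed reward of step $n+1$ of the walk. The first component of $M^nh$ bounds its expected absolute value. Taking $r=\mathbb I_\varphi$ completes the proof. ∎

**Proof of Proposition 4.** Pair the equilibrium equation with $r$. By linearity, the $\lambda$-average of (7) vanishes. Every greedy policy has the same backup $f=T^*q$, where $T^*$ is the Bellman optimality operator. Hence $u$ and $w$ are the same functions under every law in the mixture, and (2) holds for the mixture law of $(X,\phi,X')$.

This law also has $c\le1/p$. The derivation of (3) and the bound on $b$ used only (2) and that inequality. Finally, (4) holds with $Q^*$ in place of $Q^\pi$, because $T^*$ is a $\gamma$-contraction. The upper-bound proof of Theorem 1 therefore applies. ∎

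**Proof of Lemma 2.** If the law of $s_t$ is at most $p'^{-t}d$, then $m_t(s,a)\le p'^{-t}d(s)\le p'^{-t-1}\mu(s,a)$. Assumption 1 then bounds the law of $s_{t+1}$ by $p'^{-t-1}d$. The first claim follows by induction.

For (a), put $\hat V(s)=\max_aq(s,a)$. At $x=(s,\pi'(s))$,
$$\hat V(s)=f(x)-u(x)\le\mathbb E[r(\phi)+\gamma\hat V(s')\mid x]+|u(x)|.$$
Iterating gives $\hat V\le V^{\pi'}+\sum_t\gamma^t\mathbb E_{\pi'}|u(x_t)|$. Likewise, $Q^\pi=q+\sum_t\gamma^t\mathsf P^tu$ gives $V^\pi\le\hat V+\sum_t\gamma^t\mathbb E_\pi|u(x_t)|$. Add the two bounds and average over $d$.

For (b), use the performance difference identity [19]:
$$V^\pi(s)-V^{\pi'}(s)=\sum_t\gamma^t\,\mathbb E_{\pi'}\big[Q^\pi(s_t,\pi(s_t))-Q^\pi(s_t,\pi'(s_t))\mid s_0=s\big].$$
The difference in brackets is at most $2H$. It is also at most $2\max_a|e(s_t,a)|$, because $\pi'$ is greedy for $q$. ∎

**Proof of Lemma 3.** The target $r(\phi)+\gamma q(X')$ lies in $[0,H]$. Hence $f\in[0,H]$, $|u|\le H$ and $|\delta-u(X)|\le H$.

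Moving the single coordinate $q(x)$ toward $f(x)$ is feasible. Optimality and (1) therefore give $(\gamma\mathsf Bw-u)\,u\ge0$ at every pivot. Consequently,
$$|u|\le\gamma|\mathsf Bw|\le\gamma\mathsf B|u|+\frac{\gamma H}N\mathsf B1.$$
Iterate this inequality. The remainder $\gamma^k\mathsf B^k|u|$ has $\mu$-mean at most $\gamma^kH$, so it tends to zero at every pivot. ∎

## Appendix B: Extremal Environments

In both environments, $\pi$ always takes action $0$, which emits only the features $+$ and $-$. The other actions are deterministic and emit features in $\Phi_1=\{\dagger,*,\sharp\}$. Unless specified below, they terminate with feature $\dagger$.

For $\varphi\in\Phi_1$, the true SF is the indicator that the pivot itself emits $\varphi$. Its TD error is zero on every transition, so both learned tables are exact on $\Phi_1$.

**Proof of Lemma 1.** The states are $z_0,\dots,z_L$ and $y_1,\dots,y_L$, and we set $y_0=z_0$. Episodes start at $z_0$. Let $0<\eta<1/2$. Action $0$ acts as follows.

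- From $z_n$ with $n<L$, it slips to each of $z_{n+1}$ and $y_{n+1}$ with probability $\eta$, emitting $-$.
- If there is no slip, it moves from $z_n$ to $z_{\max\{n-1,0\}}$, emitting $+$. There is no slip at $z_L$.
- From $y_n$ with $n\ge1$, it moves to $y_{n-1}$, emitting $-$.

Take $r(\pm)=\pm1$ and $r=0$ elsewhere. We identify each state with its action-$0$ pivot.

*Step 1: the limit $\eta\to0$ for fixed $L$.* Being at level $n$ at time $t$ requires $t$ uses of action $0$ and at least $n$ slips. This has probability at most $p^t\binom tn(2\eta)^n$. Each state at level $n$ is also reached with probability at least $(p\eta)^n$. Thus $d(z_n)$ and $d(y_n)$ are of exact order $\eta^n$.

For $n\ge1$, no episode starts at level $n$, so $c=1/p$ there. The inflow from the slip at $z_{n-1}$ has order $\eta^n$, while all other inflow is $O(\eta^{n+1})$. In the limit, a backward step from $z_n$ or $y_n$ therefore uses that slip. At $z_0$, both directions use the self-loop, and $c\to1$.

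The coefficients of the finite linear system (3) thus converge. At $z_0$, the limiting system gives
$$Nu=\gamma^2(q-b)=\gamma(f-g)=\gamma Nu.$$
Hence $u=0$ and $q=g=H$ there. Each later level is determined by the preceding one. The limiting system is therefore nonsingular, and the solutions converge to its solution.

*Step 2: the $z$-lane.* In the limit, put $e_n=q(z_n)-H$ and $v_n=q(z_n)-f(z_n)$, so that $g(z_n)=H+e_n+(N-1)v_n$. For $n\ge1$ we have $f(z_n)=H+\gamma e_{n-1}$, and both states at level $n$ have backward value $b_n=(1+g(z_{n-1}))/\gamma$. From $v_n=\bar\kappa(b_n-f(z_n))$,
$$v_n=\frac{\gamma\,[\,2+(1-\gamma^2)e_{n-1}+(N-1)v_{n-1}]}{Np+\gamma^2},\qquad e_n=\gamma e_{n-1}+v_n,\qquad e_0=v_0=0.$$
All coefficients are nonnegative, so both sequences increase. A fixed point satisfies
$$v=(1-\gamma)e,\qquad N(p-\gamma)v=2\gamma.$$
If $p\le\gamma$, there is no nonnegative fixed point. Since $e_n\ge v_n$, it follows that $e_n\to\infty$. True values are at most $H$, so $\mathcal E_N=\infty$.

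If $p>\gamma$, the unique fixed point $(e,v)=(2H\nu,2\nu)$ bounds the sequences and is their limit. Hence $b_n\to\bar b$.

*Step 3: the $y$-lane.* Let $p>\gamma$. By (3), $Y_n=q(y_n)+H$ satisfies
$$Y_n=(1-\bar\kappa)\gamma Y_{n-1}+\bar\kappa(b_n+H).$$
It converges to $\bar\kappa(\bar b+H)/(1-\gamma+\gamma\bar\kappa)$. As $\eta\to0$, the true value at $y_L$ tends to $-H+2H\gamma^L$, so the error there tends to $Y_L-2H\gamma^L$. Letting $L\to\infty$ proves the claim. ∎

**Proof of Lemma 4.** The states are $z_0,\dots,z_T$ and $y_0,\dots,y_{K-1}$. Episodes start at $z_0$ or $y_0$ with equal probability.

- At $z_0$, action $0$ either terminates with feature $+$ or moves to $z_1$ with feature $-$, each with probability $1/2$.
- At $z_t$ with $1\le t<T$, action $0$ moves to $z_{t+1}$ with feature $-$. At $z_T$ and at every $y_k$, it terminates with feature $-$.
- At $y_k$ with $k<K-1$, action $1$ moves to $y_{k+1}$ with feature $*$. At $y_{K-1}$, it moves to $z_J$ with feature $\sharp$.

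For $1\le t\le T$, put
$$d_t=\frac{d(z_t)}{d(z_0)}=\frac{p^t}2+\mathbb I\{t\ge J\}\,p'^Kp^{t-J}\in[p^t/2,\,2p^t].$$
An episode continues with probability at most $p$ per step, so $d(y_0)\ge(1-p)/2$.

*Step 1: the learned feature $+$.* We claim that $q=\xi_N(\cdot,+)$ is given by
$$q(z_t,0)=q_t\ \ (t\ge1),\qquad q(z_0,0)=\frac{1+\gamma q_1}2,\qquad q(y_{K-1},1)=\gamma q_J,$$
and is zero elsewhere. For this function, $u(z_t,0)=-v_t$ for $t\ge1$, and all other residuals vanish. On transitions from deterministic pivots, $w=u(X)$. On the transition from $z_0$ to $z_1$, $w=(\gamma q_1-1)/(2N)$. Thus (2) reduces to
$$d_1v_1=\frac{\gamma(1-\gamma q_1)}{4N},\qquad d_{t+1}v_{t+1}=\gamma d_tv_t\quad(1\le t<T).$$
Both hold, since $\gamma q_1=S/(4N+S)$. Proposition 1 proves the claim.

If all $v_t\le1$, then $q$ takes values in $[0,H]$. The objective and the constraints separate over features, so $q$ then also equals $\xi_N^\square(\cdot,+)$.

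*Step 2: transfer.* Put $\lambda=\frac\gamma2\min\{1,q_J\}$, and take
$$r(+)=1,\qquad r(\sharp)=-\lambda,\qquad r(*)=\frac{\gamma^{K-1}\lambda}{2H},$$
with $r=0$ elsewhere. At $y_k$, the estimated value of action $1$ is $r(*)>0$ if $k<K-1$, and $\gamma q_J-\lambda>0$ if $k=K-1$. All other actions there have estimated value zero.

GPI therefore follows the shortcut to $z_J$, from which no further reward can be collected. We have $V^\pi(y_0)=0$, whereas
$$V^{\pi'}(y_0)\le H\,r(*)-\gamma^{K-1}\lambda=-\gamma^{K-1}\lambda/2.$$
Multiplying by $d(y_0)$ gives the stated bound. ∎

**Proof of Proposition 3.** Let the training reward be $-1$ on $\Phi_1$ and $0$ elsewhere. Then $Q^*(s,0)=0$ and $Q^*(s,a)=-1$ for $a\ne0$.

While the $\Phi_1$-coordinates of the table are exact, the estimated training values equal $Q^*$, so the unique target action is $0$. These coordinates then have zero TD error and do not move. By induction, this holds at every iteration. The algorithm is therefore stochastic gradient descent, possibly projected, on the strongly convex quadratic $E^{(N)}$.

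Let $D_k$ be the squared distance from the iterate to the corresponding minimizer, and let $\mathcal F_k$ be the history. The sample gradients grow at most linearly, and projection is nonexpansive. Strong convexity thus gives constants $C_1,C_2>0$, depending on the instance, with
$$\mathbb E[D_{k+1}\mid\mathcal F_k]\le(1+C_2\alpha_k^2)D_k+C_2\alpha_k^2-C_1\alpha_kD_k.$$
For an inequality of this form with $\sum\alpha_k^2<\infty$, the Robbins–Siegmund theorem [20] states that, almost surely, $D_k$ converges and $\sum_k\alpha_kD_k<\infty$. Since $\sum\alpha_k=\infty$, the limit is zero. ∎
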